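# When Does Polynomial Time Cost Counterexamples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Goldman, Hancock and Matar showed that a learner with unlimited time can use polynomially many membership queries to save a logarithmic factor in equivalence queries over the halving algorithm. We ask whether restricting the learner to polynomial time ever forfeits this saving on a standard, efficiently learnable class.

For $k$-DNF formulas it does. Let $k\ge3$ be constant, let the target have $n$ variables and at most $\ell$ terms, where $n^{\epsilon}\le\ell\le n^k$, and put $\Lambda=\ell\log(2n^k/\ell)$. With unlimited time, $\Theta(\Lambda/\log n)$ equivalence queries are necessary and sufficient. If one-way functions exist, the number in polynomial time is $\Theta(\Lambda)$, which Winnow attains with no membership queries at all.

For large classes of Horn sentences it does not. We learn $m$-clause Horn sentences in deterministic polynomial time with $O(m+mn/\log mn)$ equivalence queries, provided that the definite clauses number $O(n)$ or have bounded length. This improves on the $O(mn)$ bound of Angluin, Frazier and Pitt, and it matches the lower bound for unlimited time.

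## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner must identify an unknown function $f$ from a known class $\mathcal C$. It may ask for the value of $f$ at a point (a membership query). It may also propose a hypothesis and receive a counterexample if the hypothesis is wrong (an equivalence query).

Bshouty, Goldman, Hancock and Matar [BGHM93] studied how few equivalence queries suffice when polynomially many membership queries are allowed. They wrote $\mathcal E(\mathcal C)$ for this number when the learner runs in polynomial time, and $\mathcal E_U(\mathcal C)$ when its time is unlimited. Wherever they determined both quantities, the two agreed. We ask whether this agreement is a general feature of the standard efficiently learnable classes.

We show that it is not, assuming one-way functions exist. For $k$-DNF formulas the two quantities differ by a factor of $\Theta(\log n)$. This also answers, for constant $k\ge3$ and at least $n^\epsilon$ terms, the question in [BGHM93] of how much membership queries help with this class.

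The next class to suspect is that of Horn sentences. Here $\mathcal E_U=\Theta(mn/\log mn)$ [BGHM93], and it was left open whether this can be achieved in polynomial time. The algorithm of Angluin, Frazier and Pitt [AFP92] uses $O(mn)$ equivalence queries. Later analyses and variants keep that bound [AB11, ABT17], and we know of no better one.

Our algorithm uses
$$O\left(m+\frac{mn\,\log(2+\min\{b,\ r/n\})}{\log mn}\right)$$
equivalence queries, where $r$ is the number of definite clauses and $b$ is the largest size of their bodies. The bound is optimal when $r=O(n)$ or $b=O(1)$. It is $o(mn)$ when $r\le n^{1+o(1)}$ or $b\le n^{o(1)}$. We do not settle the case in which the definite clauses are both numerous and long. Table 1 lists the results.

| Class | Previous bound on $\mathcal E$ | $\mathcal E$ | $\mathcal E_U$ |
|---|---|---|---|
| $k$-DNF, $\ell$ terms | $O(\Lambda)$ [Lit88] | $\Theta(\Lambda)$ * | $\Theta(\Lambda/\log n)$ |
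| Horn, $n^\epsilon\le m=O(n)$ | $O(mn)$ [AFP92] | $\Theta(m^2/\log n)$ | $\Theta(m^2/\log n)$ |
| Horn, $r=O(n)$ or $b=O(1)$ | $O(mn)$ | $\Theta(mn/\log mn)$ | $\Theta(mn/\log mn)$ |
| Horn, definite bodies from a given list | $O(mn)$ | $O\left(\frac{mn\log\log mn}{\log mn}\right)$ | $\Theta(mn/\log mn)$ |

*Table 1: Numbers of equivalence queries. The starred lower bound assumes one-way functions. The last two rows assume $m\ge2n$ and $\log m=o(n)$. Their values of $\mathcal E_U$, and the upper bound on $\mathcal E_U$ in the first row, follow from [BGHM93].*

The idea of disabling membership queries with signatures is due to Angluin and Kharitonov [AK95]. Cryptographic limits on mistakes [Blu94], sample size [Ser00] and query rounds [Fis01] are known for specially constructed classes. Our separation concerns a standard class, and to obtain it the signatures must cost only a constant fraction of the variables and terms.

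Our Horn algorithm builds on [AFP92]. It searches for its own counterexamples with families like the universal sets of [BGHM93], in the manner of random separation [CCC06].

Section 2 motivates the question and Section 3 gives definitions. Section 4 treats $k$-DNF formulas and Section 5 treats Horn sentences. These two sections are independent.

## 2 Motivation

Counterexamples correspond to the mistakes of an on-line learner [Ang88, Lit88]. The generalized halving algorithm of [BGHM93] avoids mistakes by first querying any instance on which the remaining candidates disagree noticeably. Each mistake it does make is then very informative. However, it gives no way to find such instances. The ratio $\mathcal E/\mathcal E_U$ measures the mistakes that occur only because a useful experiment was too hard to find.

## 3 Definitions

Learners are deterministic and know the size parameters $n$ and $\ell$, or $n$ and $m$. Hypotheses are Boolean circuits. An upper bound on $\mathcal E$ or $\mathcal E_U$ holds for some polynomial limit on the resources. A lower bound holds for every polynomial limit, with a constant that may depend on it. Logarithms are to base 2. One-way functions are taken to be secure against polynomial-size circuits.

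**$k$-DNF formulas.** The class $k\text{-DNF}_{n,\ell}$ consists of the disjunctions of at most $\ell$ terms over $n$ variables, each with at most $k$ literals.

**Horn sentences.** These are conjunctions of at most $m$ clauses over a set $V$ of $n\ge2$ variables. A clause is either a *rule* (definite clause) $B\to v$, with *body* $B\subseteq V$ and *head* $v\notin B$, or a *constraint* $B\to\bot$. We write $r$ for the number of rules, $h$ for the number of distinct heads, and $b$ for the largest size of the body of a rule. The lengths of constraints are never restricted.

We identify an assignment with its set of true variables. It is *positive* if it satisfies the target and *negative* otherwise. The sets satisfying a Horn sentence are closed under intersection.

## 4 $k$-DNF Formulas

Fix $k\ge3$ and $\epsilon>0$. Let $n^\epsilon\le\ell\le n^k$ and $\Lambda=\ell\log(2n^k/\ell)$.

### 4.1 Lower Bounds

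By complementing, we may work with $k$-CNF formulas. Both lower bounds use a formula that stores a table of $\Omega(\Lambda)$ bits, which can be read only through a small circuit.

Let $N=2^\nu$ be the largest power of two that is at most $\delta\min\{n,\ell\}$, where $\delta>0$ is a small constant depending on $k$. Put
$$g=\max\{1,\ \min\{\lfloor\nu/2\rfloor,\lfloor\log(N^k/\ell)\rfloor\}\},\qquad T=\min\{\lfloor\ell/2\rfloor,\ N^k/2^g\}.$$
Note that $\nu=\Theta(\log n)$. If $\ell\ge n$ then $N^k=\Omega(n^k)$, and otherwise $N^k=\Omega(\ell^3)$. In both cases $T=\Omega(\ell)$ and $g=\Omega(\log(2n^k/\ell))$. Hence $Tg=\Omega(\Lambda)$.

Write $[N]=\{0,\dots,N-1\}$. The *cells* are the lexicographically first $T$ tuples $u\in[N]^{k-1}\times[N/2^g]$. A *table* assigns a string $s_u\in\{0,1\}^g$ to each cell. We use variables $a^j_i$ for $1\le j<k$ and $i\in[N]$, and variables $a^k_{i,s}$ for $i\in[N/2^g]$ and $s\in\{0,1\}^g$. Cell $u$ contributes the clause
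$$\neg a^1_{u_1}\vee\dots\vee\neg a^{k-1}_{u_{k-1}}\vee\neg a^k_{u_k,s_u}.$$

Let $\Gamma$ be a circuit of fan-in two with $O(N)$ inputs and gates, in which these $kN$ variables name gates. Give every other input and gate its own variable. Add the $O(N)$ clauses, of width at most three, which say that every gate is computed correctly and that $\Gamma$ accepts. Call the resulting formula $F$. For small $\delta$ and large $n$, it has at most $n$ variables and $\ell$ clauses.

Let $\langle w\rangle$ be the assignment describing the computation of $\Gamma$ on an accepted input $w$. Unused variables are ignored. The formula $F$ is false on every assignment not of this form.

**Theorem 1.** *If one-way functions exist, then $\mathcal E(k\text{-DNF}_{n,\ell})=\Omega(\Lambda)$.*

**Proof:** One-way functions yield a signature scheme that is existentially unforgeable under adaptive chosen-message attack [NY89, Rom90]. That is, a polynomial-size adversary with the public key and a signing oracle has negligible probability of producing a valid signature on a message it did not submit. Generate keys with security parameter $\lfloor N^\gamma\rfloor$. Choose the constant $\gamma>0$ so that verification takes at most $N$ inputs and gates.

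The messages are the $Tg$ pairs $(u,t)$ consisting of a cell and a bit position. Let $\Gamma$ accept $(u,t,\sigma)$ when $(u,t)$ is a message and $\sigma$ is a valid signature on it. It sets $a^j_i=1$ exactly when $i=u_j$. It sets $a^k_{i,s}=1$ exactly when $i=u_k$ and $s[t]=1$. Standard decoders do this with $O(N)$ gates. Only the clause of cell $u$ can then be false, so
$$F(\langle u,t,\sigma\rangle)=1-s_u[t].$$

A forger runs the learner and answers its queries as follows.

- On an equivalence query $H$, it takes a new message $(u,t)$ and obtains a signature $\sigma$. It fixes $s_u[t]$ so that $F$ and $H$ differ on $\langle u,t,\sigma\rangle$, and returns that assignment.
- On a membership query not of the form $\langle u,t,\sigma\rangle$, it answers 0.
- On a membership query $\langle u,t,\sigma\rangle$, it answers $1-s_u[t]$ if this bit has been fixed. Otherwise it outputs $\sigma$ as a forgery on $(u,t)$.

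Until a forgery occurs, the answers agree with every table that extends the fixed bits. The learner therefore stays within its time bound, which is polynomial in the security parameter. Distinct tables give distinct functions, so the learner cannot finish while a bit is unfixed. If it always used fewer than $Tg$ equivalence queries, the forger would succeed with probability 1. This is impossible for large $n$. □

**Theorem 2.** $\mathcal E_U(k\text{-DNF}_{n,\ell})=\Omega(\Lambda/\log n)$.

**Proof:** We may assume that the learner makes at most $n^c$ queries in all, for a constant $c\ge1$. Let $w$ be the least power of two with $2^{wg}\ge n^c+2$. Then $w=O((\log n)/g)$, and $w$ divides $N/2^g$ for large $n$. Form $\lfloor T/w\rfloor$ blocks of $w$ consecutive cells. The cells of a block share their first $k-1$ coordinates.

Now $\Gamma$ accepts a block $\beta$ together with any guess $\pi=(\pi_0,\dots,\pi_{w-1})$ for its contents. For $j<k$, it sets $a^j_i=1$ exactly when $i$ is the shared $j$th coordinate. It sets $a^k_{i,s}=1$ exactly when $i$ is the last coordinate of a cell of $\beta$ and $s\ne\pi_{i\bmod w}$. This takes $O(N+wg2^g)=O(N)$ gates. We have $F(\langle\beta,\pi\rangle)=1$ if and only if the whole guess is correct.

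The adversary discloses blocks one at a time. Let $F_0$ accept just the correct guesses for the disclosed blocks. Membership queries are answered according to $F_0$. If a hypothesis differs from $F_0$, the adversary returns a point of difference. Otherwise it chooses contents for a new block that have not been ruled out, and returns the corresponding positive assignment.

Each answer rules out at most one value for each undisclosed block, so every such block retains at least two possible values. The learner thus needs $\lfloor T/w\rfloor=\Omega(\Lambda/\log n)$ equivalence queries. □

### 4.2 Upper Bounds

There are at most $M=(2n+1)^k$ terms, so $\log|\mathcal C|\le\ell\log(eM/\ell)=O(\Lambda)$.

Theorem 1 of [BGHM93] states that, with $q\ge2\ln|\mathcal C|$ membership queries and unlimited time, $\log|\mathcal C|/(\log q-\log\ln|\mathcal C|)$ equivalence queries suffice. Taking $q=n\ln|\mathcal C|$ gives $O(\Lambda/\log n)$. Each hypothesis of that algorithm agrees, at every point, with a $1-1/n$ fraction of the remaining candidates. By a Chernoff bound it equals the majority of some $O(n)$ of them, so it has a small circuit.

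Winnow with multiplier 2 and threshold $\theta\ge1$ learns a disjunction of $\ell$ out of $M$ features with at most $2\ell(\log\theta+1)+M/\theta$ mistakes [Lit88]. Taking the terms as features and $\theta=M/\ell$ gives $O(\Lambda)$ in polynomial time.

**Corollary 3.** *$\mathcal E_U(k\text{-DNF}_{n,\ell})=\Theta(\Lambda/\log n)$. If one-way functions exist, then $\mathcal E(k\text{-DNF}_{n,\ell})=\Theta(\Lambda)$.*

## 5 Horn Sentences

We first give a variant of the algorithm of [AFP92], and then add a search for counterexamples. The analysis shows that a counterexample which escapes the search can be charged to a large amount of progress.

### 5.1 Maintaining a Hypothesis

The learner keeps a set $P$ of positive examples and a list $x_1,x_2,\dots$ of negative examples. Both are initially empty. To *ask* a set is to make a membership query on it and to record it in $P$ if it is positive.

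Let $z(y)$ be the intersection of the members of $P$ that contain $y$. If there are none, let $z(y)=\top=V\cup\{\bot\}$, which no assignment contains. Thus $z(y)$ is either positive or $\top$. It can only shrink as $P$ grows or $y$ shrinks. Write $z_i=z(x_i)$.

The hypothesis is the Horn sentence $H=\bigwedge_i(x_i\to z_i)$. A set $y$ satisfies $H$ when $x_i\subseteq y$ implies $z_i\subseteq y$ for every $i$. We maintain the invariant
$$z(x_i\cap x_j)\subseteq x_i\quad\text{or}\quad z(x_i\cap x_j)\subseteq x_j\qquad(i\ne j).\tag{1}$$
It is preserved when $P$ grows, and it implies
$$x_j\subseteq x_i\ \Longrightarrow\ z_j\subseteq x_i\qquad(i\neq j).\tag{2}$$

If $x_i$ and $x_j$ violated the same target clause, (1) would place a positive set between the body of that clause and one of them. This is impossible, so the list has at most $m$ entries.

A negative set that satisfies $H$ is processed as in Figure 1.

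> **Insert**$(y)$
>
> 1. Ask $x_i\cap y$ for every $i$. If some $x_i\cap y$ is negative and differs from both $x_i$ and $y$, replace $y$ by it and repeat this step.
> 2. If some $i$ has $y\subsetneq x_i$ and $z(y)\not\subseteq x_i$, then *refine* $x_i$ by replacing it with $y$. Otherwise append $y$ to the list.

*Figure 1: Processing a negative counterexample.*

**Lemma 1.** *Insert preserves (1). Its final $y$ satisfies the hypothesis that was current when it was called.*

**Proof:** Suppose $y$ satisfies that hypothesis and $x_j\subseteq x_i\cap y\ne x_i$. Then $j\ne i$, so $z_j\subseteq x_i$ by (2). Also $z_j\subseteq y$. Hence $x_i\cap y$ satisfies the hypothesis, which proves the second claim.

After step 1, each $j$ falls under one of three cases:

- $x_j\cap y\in P$;
- $x_j\subseteq y$, and hence $z_j\subseteq y$;
- $y\subsetneq x_j$.

So the pair $y,x_j$ satisfies (1) unless $j$ meets the condition of step 2. Two indices $i,j$ cannot both meet it, since then $z(y)\subseteq z(x_i\cap x_j)$, which lies in $x_i$ or $x_j$. □

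### 5.2 Searching for Counterexamples

For an integer $K\ge1$ let $d_K=\lceil\log(mn)/\log(K+1)\rceil$.

**Lemma 2.** *In time polynomial in $mn$ one can construct a family $\mathcal U$ of subsets of $V$ with the following property. For every $K\ge 1$ and all disjoint $A,C\subseteq V$ with $|A|\le d_K$ and $|C|\le Kd_K$, some $U\in\mathcal U$ contains $A$ and avoids $C$.*

**Proof:** Linial, Luby, Saks and Zuckerman [LLSZ97] construct, in deterministic time polynomial in $n$, $q$ and $1/\eta$, a subset of $[q]^n$ that meets every product set of density at least $\eta$. Take $q=K+1$. The vectors that are zero on $A$ and nonzero on $C$ form a product set of density at least
$$(e(K+1))^{-d_K}\ge(mn(K+1))^{-3}.$$
Put the zero sets of the constructed vectors into $\mathcal U$, for $K=1,\dots,n$. The family for $K=n$ also serves every larger $K$. □

The search uses two constructions. First, for $z_i\ne\top$, let $y_{i,U}$ be the least set that contains $x_i\cup(z_i\setminus U)$ and satisfies every implication $x_j\to z_j$ with $z_j\subsetneq z_i$. It is computed by forward chaining.

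Second, call a nonempty $R\subseteq x_i$ *removable* from $x_i$ if $x_i\setminus R$ satisfies $H$. Let $\mathcal R_{i,U}$ be a maximal collection of pairwise disjoint minimal removable sets contained in $U$.

This collection can be found greedily in polynomial time. For $W\subseteq x_i$, chain forward from $x_i\setminus W$ using the implications other than the $i$th. By (2) this stays within $x_i$. The variables of $x_i$ not reached form the largest removable subset of $W$, and if all are reached there is none. Repeated attempts to omit one variable then give a minimal removable subset.

The complete algorithm is in Figure 2. It does not need to know $r$, $h$ or $b$.

> **Explore**
>
> (a) For each $i$, ask $x_i\setminus\{v\}$ for all $v\in x_i$. If $z_i\ne\top$, also ask $z_i\setminus\{v\}$ for all $v\in z_i\setminus x_i$.
>
> (b) Ask $y_{i,U}$ for all $i$ with $z_i\ne\top$ and all $U\in\mathcal U$.
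>
> (c) Ask $x_i\setminus R$ for all $i$, all $U\in\mathcal U$ and all $R\in\mathcal R_{i,U}$.
>
> (d) Query $y_{i,U}\cap p$ for every set from (b) and every $p\in P$, without recording the result in $P$.
>
> Whenever a recorded set violates $H$, update $H$ and restart Explore. Whenever a queried set is negative and satisfies $H$, insert it and restart Explore.
>
> **Learn-Horn**
>
> Repeat:
>
> 1. Run Explore and make the equivalence query $H$. Halt if the answer is "yes".
> 2. Record a positive counterexample in $P$, or call Insert on a negative one.
> 3. If step 2 refined $x_i$ to $x_i\setminus D$ with $|D|\le d_1$, ask $z_j\setminus S$ for every $z_j\ne\top$. Here $S$ ranges over the subsets of $D$ and the sets $R\setminus D$ with $R\in\bigcup_U\mathcal R_{i,U}$. Use the values of $z_j$ and $\mathcal R_{i,U}$ from the time of the equivalence query.

*Figure 2: An algorithm for Horn sentences that uses few equivalence queries.*

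Each counterexample and each restart appends an entry or shrinks some $x_i$ or $z_i$. There are $O(mn)$ such events. Each brings only polynomially many recorded sets, independently of $|P|$. Hence $|P|$ and the total running time are polynomial, and the algorithm halts with a correct hypothesis.

At every equivalence query, a full pass of Explore has just ended without a restart. So $H$ is correct on all sets from (a), (b) and (c), and no set from (d) is both negative and satisfies $H$. In particular,
$$\text{if } z_i\ne\top,\text{ then every } v\in z_i\setminus x_i\text{ is a head of the target.}\tag{3}$$
Indeed $z_i$ is positive, while $z_i\setminus\{v\}$ violates $H$ and is therefore negative.

A *round* runs from one equivalence query to the next. In the rest of the analysis, $H$, $P$, $z$ and the $x_i$ denote their values at the start of the round.

### 5.3 Positive Counterexamples

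Call a round *weakening* if some set recorded during it violates $H$. Every round that begins with a positive counterexample is weakening.

**Lemma 3.** *For every Horn sentence there are at most $r+2rh/d_1$ weakening rounds.*

**Proof:** An entry with $z_i\ne\top$ violates no constraint, and distinct entries violate distinct clauses. So at most $r$ indices ever have $z_i\ne\top$.

Let $p$ be recorded during the round and violate $H$. Among the implications it violates, choose $x_i\to z_i$ with $z_i$ minimal under inclusion. The case $z_i=\top$ accounts for at most $r$ rounds.

Otherwise $D=z_i\setminus p$ is a nonempty set of heads, by (3). Let $\mathcal G$ be the set of target rules $B\to v$ with $B\subseteq z_i\cap p$ and $z(B)=z_i$. We claim that $|D|>d_1$ or $|\mathcal G|>d_1$.

Suppose not. The heads of $\mathcal G$ lie in the positive set $z_i\cap p$, and so outside $D$. By Lemma 2, some $U\in\mathcal U$ contains $D$ and avoids these heads.

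The set $z_i\cap p$ contains $x_i\cup(z_i\setminus U)$. By the choice of $i$, it satisfies every implication with $z_j\subsetneq z_i$. Hence $y=y_{i,U}$ is contained in $z_i\cap p$. Thus $y$ violates $x_i\to z_i$, and so $y$ is negative.

Since $z_i\cap p$ is positive, $y$ violates a rule $B\to v$ with $v\in z_i\setminus y\subseteq U$. This rule is not in $\mathcal G$, so $z(B)\subsetneq z_i$. Therefore some $p'\in P$ contains $B$ but not $z_i$. The set $y\cap p'$ violates $B\to v$ and is negative.

However, $y\cap p'$ satisfies $H$. If $x_j\subseteq y\cap p'$, then $z_j\subseteq z_i\cap p'\subsetneq z_i$, and so $z_j\subseteq y$ by the definition of $y$. This contradicts step (d) and proves the claim.

If $|D|>d_1$, then $z_i$ loses more than $d_1$ heads during the round. This happens in at most $rh/d_1$ rounds. If $|\mathcal G|>d_1$, then $z(B)$ loses a head for more than $d_1$ rules. Each rule can be charged at most $h$ times, so this too happens in at most $rh/d_1$ rounds. □

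### 5.4 Negative Counterexamples

At most $m$ of the other rounds append an entry in step 2 of Learn-Horn. Call the remaining ones *refining*. In a refining round, step 2 replaces some $x_i$ by $x_i\setminus D$. We call $|D|$ the *size* of the round. By Lemma 1, $D$ is removable.

**Lemma 4.** *The following hold in a refining round.*

1. *For each $R\in\mathcal R_{i,U}$, the set $x_i\setminus R$ is positive and $R\not\subseteq D$.*
2. *Every variable of $D$ is a head.*
3. *Suppose $|D|\le d_1$. Let $S$ be a nonempty set used in step 3 that is not removable. Then the target has a rule $B\to v$ with $B\subseteq x_i\setminus S$ and $v\in S$.*

**Proof:** The set $x_i\setminus R$ satisfies $H$ and was asked, so it belongs to $P$. If $R\subseteq D$, then $z(x_i\setminus D)\subseteq x_i$, and Insert would not have refined $x_i$. This proves part 1.

Let $v\in D$. The same argument, using step (a), shows that $\{v\}$ is not removable. So $x_i\setminus\{v\}$ violates some implication $x_j\to z_j$ with $j\ne i$. By (2), $z_j\subseteq x_i$, and hence $v\in z_j\setminus x_j$. Part 2 now follows from (3).

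For part 3, the set $x_i\setminus S$ likewise violates some $x_j\to z_j$ with $z_j\subseteq x_i$. Then $z_j\setminus S$ violates it too. This set is asked in step 3 and the round is not weakening, so it is negative. Since $z_j$ is positive, $z_j\setminus S$ violates a rule whose head is in $S$. □

We bound the small refining rounds in two ways. The first applies when there are few rules per head.

**Lemma 5.** *Let $r\ge 1$, $K=\lceil r/h\rceil$ and $d=d_K$. At most $mh/d$ refining rounds have size at most $d$.*

**Proof:** In such a round, let $\mathcal N$ be the set of target rules whose bodies lie in $x_i$ and meet $D$. We claim that $|\mathcal N|>Kd$.

Otherwise some $U\in\mathcal U$ contains $D$ and avoids all heads of $\mathcal N$ outside $D$. Since $D$ contains a minimal removable set, some $R\in\mathcal R_{i,U}$ meets $D$. By Lemma 4(1), $S=R\setminus D$ is a nonempty proper subset of $R$, so it is not removable.

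Lemma 4(3) gives a rule $B\to v$ with $B\subseteq x_i\setminus S$ and $v\in S$. The positive set $x_i\setminus R$ omits $v$, so $B$ meets $R$. Hence $B$ meets $D$. The rule is therefore in $\mathcal N$, although its head is in $U\setminus D$. This contradiction proves the claim.

After the round, no body from $\mathcal N$ is ever again contained in $x_i$. So each index accounts for at most $r/(Kd)\le h/d$ such rounds. □

The second bound applies when the rules are short.

**Lemma 6.** *Let $K=2b+1$ and $d=d_K$. No refining round has size at most $d$.*

**Proof:** Suppose $|D|\le d$, and let $D_0\subseteq D$ be a minimal removable set. We select some target rules, starting with none. Call $A\subseteq D_0$ *stable* if every selected rule $B\to v$ with $B\cap D_0\subseteq A$ has $v\in A$. The intersection of two stable sets is stable.

While some nonempty proper subset of $D_0$ is stable, choose a minimal one $A$. The set $D_0\setminus A$ is not removable. Lemma 4(3) gives a rule with $B\subseteq x_i$, $B\cap D_0\subseteq A$ and $v\in D_0\setminus A$. Select this rule. Then $A$ is never stable again.

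Any set $A'$ chosen later was already stable when $A$ was chosen. By the minimality of $A$, the intersection $A\cap A'$ is empty or equals $A$. The chosen sets thus form a laminar family of distinct nonempty subsets of $D_0$. So fewer than $2d$ rules are selected.

By Lemma 2, some $U\in\mathcal U$ contains $D_0$ and avoids the at most $2bd$ other variables of the selected bodies. Some $R\in\mathcal R_{i,U}$ meets $D_0$. By Lemma 4(1) we have $R\ne D_0$. Since $R$ is minimal, it does not contain $D_0$.

Thus $D_0\setminus R$ is a nonempty proper subset of $D_0$, and it is not stable. Some selected rule $B\to v$ has $v\in R$ and $B\cap D_0\cap R=\emptyset$. The rest of $B$ avoids $U$, and hence avoids $R$. So $x_i\setminus R$ violates this rule, contradicting Lemma 4(1). □

By Lemma 4(2), at most $mh/d$ refining rounds have size greater than $d$. Adding the weakening, appending and refining rounds and the final query gives the following theorem.

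**Theorem 4.** *Learn-Horn identifies every Horn sentence in deterministic polynomial time, using Horn hypotheses. With $K=\min\{2b+1,\lceil r/h\rceil\}$, or $K=1$ if there are no rules, it makes at most*
$$1+2m+\frac{4mh\log(K+1)}{\log mn}$$
*equivalence queries. At most $r+2rh/\log mn$ of them receive positive counterexamples.*

The function $h\log(2+r/h)$ increases with $h$, and $h\le\min\{n,r\}$. This gives the bound stated in the introduction. It also gives the bound $O(m+mr/\log mn)$.

### 5.5 Matching Lower Bounds

Theorem 16 of [BGHM93] gives $\mathcal E_U=\Omega(mn/\log mn)$ for Horn sentences with $m\ge2n$ and $\log m=o(n)$. The sentences in its proof have at most $n$ rules, each with a body of size two. When $n^\epsilon\le m<2n$, we apply that theorem to $\lfloor m/2\rfloor$ of the variables, noting that a polynomial in $n$ is then a polynomial in $m$.

**Corollary 5.**

1. *For the class of all Horn sentences with at most $m$ clauses, where $n^\epsilon\le m=O(n)$, both $\mathcal E$ and $\mathcal E_U$ are $\Theta(m^2/\log n)$.*
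2. *Let $c\ge2$ be constant, $m\ge2n$ and $\log m=o(n)$. For the sentences with $r\le cn$, and also for those with $b\le c$, both $\mathcal E$ and $\mathcal E_U$ are $\Theta(mn/\log mn)$.*

### 5.6 Long Rules From a Given List

Suppose now that the learner has a list of $M$ sets that includes the body of every rule. This covers, for example, learning constraints over a known background theory. The rules may be both numerous and long. We make them effectively short by multiplicative updates, in the style of [Lit88] and of on-line set cover [AAA+09].

**Theorem 6.** *Given such a list with $M$ polynomial in $mn$, Horn sentences can be learned in polynomial time with $O(m+mn\log\log(mn)/\log(mn))$ equivalence queries.*

**Proof:** Let $L=d_1\lceil1+2\log(2M)\rceil$. For each index $i$ we keep separate weights on the listed sets, initially $1/M$. A listed set is *live* if it is contained in $x_i$. A variable of $x_i$ is *light* if the live sets containing it have total weight less than 1.

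Whenever a live set contains a set $W$ of $L$ light variables, we perform an *update*. This multiplies the weight of every live set $B$ by $1+|B\cap W|/L$. An update adds less than 1 to the total live weight. A weight increases only when it is below 1, so all weights stay below 2.

Let $W_1,\dots,W_\tau$ be the sets used in the updates for index $i$. The live set that contained $W_t$ was live at all earlier updates. Its weight stayed below 2, and $\log(1+\alpha)\ge\alpha$ for $0\le\alpha\le1$. Hence
$$\sum_{t'<t}|W_t\cap W_{t'}|\le L\log(2M).$$
Let $c_v$ count the sets $W_t$ that contain $v$. By the Cauchy–Schwarz inequality,
$$\frac{(\tau L)^2}{n}\le\sum_vc_v^2\le\tau L\,(1+2\log(2M)).$$
Thus $\tau\le n/d_1$. Removing a variable that is not light from $x_i$ destroys at least one unit of live weight. So at most $1+n/d_1$ refinements of $x_i$ remove such a variable.

Perform all possible updates whenever $x_i$ is created or changed. Every live set then has fewer than $L$ light variables. In constructing $\mathcal R_{i,U}$, use only the light variables of $U$. Lemmas 3 and 4 are unaffected.

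Let $d=d_{2L}=\Omega(\log(mn)/\log\log(mn))$. Consider a refining round of size at most $d$ in which all of $D$ is light. The rules selected in the proof of Lemma 6 have live bodies, which contain at most $2Ld$ light variables in all. So the light part of some $U\in\mathcal U$ contains $D_0$ and avoids every other variable of those bodies. That proof then gives a contradiction.

There are therefore at most $mn/d+m(1+n/d_1)$ refining rounds. The other rounds are bounded as before. □

## 6 Concluding Remarks

If one-way functions exist, polynomial time does cost counterexamples, already for 3-DNF formulas. For that class, membership queries save a logarithmic factor with unlimited time and at most a constant factor in polynomial time.

For Horn sentences, positive counterexamples can always be reduced to $O(m+mn/\log mn)$. Negative ones can be reduced as far when the rules are few or short. The problem of [BGHM93] remains open for sentences with many long, unknown rules. For instance, when $m=n^2$ we know no polynomial-time bound better than $O(mn)$. Theorem 6 shows that any gap larger than a factor of $O(\log\log mn)$ must come from not knowing the bodies of the rules in advance.
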